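# The Price of Metric Privacy: Optimal Simulation of Local DP under the Earth Mover's Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Earth mover's differential privacy ($d_{\mathsf{EM}}$-DP) requires a user's privacy loss to shrink in proportion to the cost of transporting one dataset onto another. At equal parameters it is stronger than user-level DP, and its mechanisms have mostly been designed one problem at a time. We ask what the stronger guarantee costs in general.

We obtain three results. First, every non-interactive, private-coin local protocol, for any task on any $k$-point metric space, can be simulated under *pure* $d_{\mathsf{EM}}$-DP after moving the data by a distance $r$. A protocol with $n\ge\log k$ users becomes one with $\tilde O(n\log k/r^2)$ users. This is optimal, and improves on the factor $\log^2k$ given by standard rounding. Second, for Lipschitz linear queries in any norm, the dependence on the domain disappears and the price is exactly quadratic. The quadratic loss already occurs for Euclidean means, which answers a question of Imola, Roy Chowdhury and Chaudhuri. Third, no polynomial relation holds in the central model with $\delta>0$. There, a natural workload needs $\tilde O(\log^*k)$ users under user-level DP and $\Omega(\log k)$ under $d_{\mathsf{EM}}$-DP.

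## 1 Introduction

Differential privacy (DP) gives the same protection to every change in a person's data. Metric DP [6] lets the privacy loss scale with the size of the change. Imola, Roy Chowdhury and Chaudhuri [14] extended it to users who hold many items, measuring change by the earth mover's distance $d_{\mathsf{EM}}$. Under their definition, moving a fraction $\tau$ of a user's items by a distance $q$ incurs a privacy loss of at most $\alpha\tau q$.

There is a large library of protocols for standard DP, and one would like to reuse it. The generic translation discussed in [14, Section 8] sets $\alpha=\epsilon/d_{\min}$, where $d_{\min}$ is the smallest distance between two inputs. This is useless at the user level, where datasets can be arbitrarily close. That work notes the lack of a general method. It also asks whether pure $d_{\mathsf{EM}}$-DP can compete with user-level DP on linear queries [14, Section 6].

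The best generic method we know of is to *round* each item at random to a nearby point and then run the standard protocol. On $k$ points one can round within distance $r$ so that the law of the result is $O(\log k/r)$-Lipschitz in total variation, and this constant is optimal [1]. In the local model the number of users grows with the square of this constant. The loss is serious when $\log k$ plays the role of a dimension.

**Tabular Data.** For records with $D$ binary attributes under the normalized Hamming metric, rounding multiplies the number of users by $D^2$.

**Textual Data.** A protocol that processes a whole bag of $s$ words acts on a domain of size exponential in $s$. The generic bound then loses a factor $s^2$.

We show that a rounding adapted to the protocol reduces these factors to $D$ and $s$, in every metric space.

### 1.1 Details of Our Contributions

In this summary $\alpha=\epsilon$ is a constant, and $\tilde O$ hides factors polylogarithmic in its argument.

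#### 1.1.1 A General Simulation

**Theorem 1.1** (Informal version of Theorems 4.2 and 5.1). *Consider a non-interactive, private-coin local protocol with $n\ge\log k$ users. There is a pure $d_{\mathsf{EM}}$-DP protocol with $\tilde O(n\log k/r^2)$ users which, on any population $P$, reproduces its transcript on a population within $d_{\mathsf{EM}}$-distance $r$ of $P$. The bound is optimal.*

Because the transcript itself is reproduced, the theorem applies to estimation, testing and learning alike.

#### 1.1.2 Linear Queries

**Theorem 1.2** (Informal version of Theorem 6.1). *If such a protocol answers a Lipschitz linear query to error $\eta$, then pure $d_{\mathsf{EM}}$-DP achieves error $4\eta$ with $\tilde O(n^2/\eta^2)$ users. This holds for every domain and norm, and is optimal.*

#### 1.1.3 The Central Model

**Theorem 1.3** (Informal version of Theorem 6.3). *On some $k$-point metric spaces, releasing the average distance to every point takes $\tilde O(\log^*k)$ users under approximate user-level DP, but $\Omega(\log k)$ under approximate $d_{\mathsf{EM}}$-DP.*

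| Setting | Standard DP | $d_{\mathsf{EM}}$-DP by rounding | Our upper bound | Our lower bound |
|---|---|---|---|---|
| Local, simulating private-coin protocols | $n$ | $n\log^2k$ | $n\log k$ | $n\log k$ |
| Local, simulating public-coin protocols | $n$ | $n\log^2k$ | | $n\log^2k$ |
| Local, Lipschitz linear queries | $n$ | $n^3$ | $n^2$ | $n^2$ |
| Central, the queries of Theorem 6.3 | $\log^*k$ | $\log k$ | | $\log k$ |

*Table 1: Number of users at constant accuracy, up to factors polylogarithmic in each entry.*

## 2 Background

### 2.1 Earth-Mover's Distance

**Notations.** Let $(\mathcal X,d_{\mathcal X})$ be a metric space of diameter at most $1$. A dataset $K$ is a nonempty finite multiset in $\mathcal X$, and $\tilde K$ is its empirical distribution. We write $\langle P,g\rangle=\mathbb E_{x\sim P}\,g(x)$. For a Markov kernel $R$, the distribution $PR$ is the output law on an input drawn from $P$, and $Rg(x)=\mathbb E_{y\sim R(x)}\,g(y)$.

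The distance $d_{\mathsf{EM}}(P,Q)$ is the infimum of $\mathbb E\,d_{\mathcal X}(x,y)$ over couplings of $P$ and $Q$. A *Lipschitz linear query* is $q_f(P)=\langle P,f\rangle$, where $f$ is a $1$-Lipschitz map into a finite-dimensional normed space. By the triangle inequality, as in [14, Theorem 4.1],
$$\|q_f(P)-q_f(Q)\|\le d_{\mathsf{EM}}(P,Q).\tag{1}$$

### 2.2 Differential Privacy

Two distributions are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times the probability the other gives it, plus $\delta$.

**Definition 2.1** ([14]). A randomizer $\mathcal M$ satisfies *$(\epsilon,\delta)$-user-level DP* if $\mathcal M(K)$ and $\mathcal M(K')$ are $(\epsilon,\delta)$-close for all $K,K'$. It satisfies *$(\alpha,\delta)$-$d_{\mathsf{EM}}$-DP* if they are $(\alpha\, d_{\mathsf{EM}}(\tilde K,\tilde K'),\delta)$-close. In the central model the mechanism sees all the datasets, and the same conditions apply when one of them changes.

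Datasets may have different sizes, so these are the unbounded definitions. An $(\epsilon,0)$-private randomizer on single items is called *$\epsilon$-LDP*.

Local protocols are non-interactive unless stated otherwise, and have countable message alphabets. A *private-coin* protocol is a list of independent randomizers followed by post-processing, which is the local model of [14]. In a *public-coin* protocol the randomizers may depend on a shared random string, and must be private for each value of it.

## 3 Definition of Simulation

Users are drawn independently from an arbitrary distribution over datasets. The object of interest is the population distribution $P=\mathbb E\tilde K$.

Fix a finite set $\mathcal Y\subseteq\mathcal X$ and a cost $c:\mathcal X\times\mathcal Y\to\mathbb R$ that is $1$-Lipschitz in its first argument. Put
$$\ell=1+\ln|\mathcal Y|.$$

**Definition 3.1.** A kernel $R$ from $\mathcal X$ to $\mathcal Y$ is an *$r$-rounding* if, for every $x$,
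$$\mathbb E_{y\sim R(x)}\,c(x,y)\le\min_{y\in\mathcal Y}c(x,y)+r.$$

The default choice is $\mathcal Y=\mathcal X$ and $c=d_{\mathcal X}$, which gives $d_{\mathsf{EM}}(P,PR)\le r$. Other choices will let us treat infinite domains.

**Definition 3.2.** A protocol *simulates $\mathcal A_1,\dots,\mathcal A_n$ through $R$ with error $\beta$* if, for every population, its output is within total variation distance $\beta$ of $(\mathcal A_1(y_1),\dots,\mathcal A_n(y_n))$, where the $y_i$ are i.i.d. from $PR$.

The kernel is fixed before any coins are tossed. This matters because a protocol's accuracy guarantee need not hold on inputs chosen with knowledge of its coins.

## 4 Mechanisms for $d_{\mathsf{EM}}$-DP

Full proofs for this section are in Appendix B.

### 4.1 Packing Many Queries into One Lipschitz Query

After standard rounding, a single bounded query is $O(\ell/r)$-Lipschitz. We show that the *sum* of $\ell$ random queries can be had for nearly the same constant.

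**Theorem 4.1.** *Let $\nu$ be a distribution on functions $\phi:\mathcal Y\to[-1,1]$ that is invariant under $\phi\mapsto-\phi$. Let $m\ge\ell$ and $J\ge1$ be integers, and let $r>0$. There are an $r$-rounding $R$ and a map $(\phi_1,\dots,\phi_m)\mapsto\Psi$, where $\Psi:\mathcal X\to\mathbb R$, such that:*

1. *$\Psi$ is always $L$-Lipschitz, where $L=128J^4\sqrt{m\ell}/r$.*
2. *If $\phi_1,\dots,\phi_m$ are i.i.d. from $\nu$, then for every $x$,*
$$\mathbb E\Big|\Psi(x)-\sum_{j=1}^mR\phi_j(x)\Big|\le64J^4m\,2^{-J}.$$

**Proof Sketch.** Tilt the exponential mechanism [19] by the sum of the queries. Its log-partition function is Lipschitz in $x$ whatever the tilt. The derivative of this function in the direction $\phi_j$ is the mean of $\phi_j$ under the tilted distribution.

That distribution depends on the other queries, so it cannot serve as $R$. We therefore keep only the terms that involve one query at a time and are linear in it. In these terms the tilted distribution is replaced by its average, which is a fixed kernel. Polynomial extrapolation extracts them with exponentially small error, at a cost polynomial in $J$ in the Lipschitz constant. ∎

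### 4.2 Simulating a Protocol

**Theorem 4.2.** *Let $\epsilon,\alpha,r\in(0,1]$ and $\beta\in(0,\frac12]$, and put*
$$N_0=(n+\ell)\Big(1+\frac{\ell\,\epsilon^2}{\alpha^2r^2}\Big).$$
*For any $\epsilon$-LDP randomizers $\mathcal A_1,\dots,\mathcal A_n$, there are an $r$-rounding $R$ and a public-coin local $(\alpha,0)$-$d_{\mathsf{EM}}$-DP protocol that simulates them through $R$ with error $\beta$. It has $N=O(N_0\ln^{14}(N_0/\beta))$ users, each sending one bit.*

The protocol is Algorithm 1. Its parameters are as follows:

- $J=\lceil C\ln(N_0/\beta)\rceil$, for a large absolute constant $C$.
- $m$ is the least power of two with $m\ge\max\{\ell,4nJ\}$, and $H$ is an $m\times m$ Hadamard matrix.
- $L$ is as in Theorem 4.1, and $M=\lceil(48J^2L\epsilon/\alpha)^2/m\rceil$.
- $y_0$ is any point of $\mathcal Y$.

> **Algorithm 1: SimulateEMD**
>
> 1. For $j\in[m]$, publicly draw a uniform $i_j\in[n]$, a proposal $z_j\sim\mathcal A_{i_j}(y_0)$ and a uniform sign $s_j$. Define
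> $$\phi_j(y)=\frac{s_j}{2\epsilon}\left(\frac{\Pr[\mathcal A_{i_j}(y)=z_j]}{\Pr[\mathcal A_{i_j}(y_0)=z_j]}-1\right).$$
> 2. Apply Theorem 4.1 with $\nu$ the law of $\phi_1$. For $l\in[m]$, let $\Psi_l$ be the function assigned to $(H_{l1}\phi_1,\dots,H_{lm}\phi_m)$. Put $\psi_l=(\Psi_l-\Psi_l(y_0))/L$.
> 3. Split the users into $m$ groups of size $JM$. A user in group $l$ with dataset $K$ sends a random sign with mean $\frac\alpha2\langle\tilde K,\psi_l\rangle$.
> 4. Apply Lemma A.3 to each block of $J$ signs, and let $\bar g_l$ be the average of the $M$ results in group $l$. Set $\hat b_l=\Psi_l(y_0)+\frac{8JL}{\alpha}\bar g_l+\xi_l$, where the $\xi_l$ are independent centered Gaussians of variance $\frac{m}{(6\epsilon J)^2}-\frac{(8JL)^2}{\alpha^2M}\ge0$.
> 5. Set $\hat a=H^{\mathsf T}\hat b/m$. Accept proposal $j$ with probability $(1+2\epsilon s_j\hat a_j)/4$, clipped to $[0,1]$.
> 6. For each $i\in[n]$, output the first accepted $z_j$ with $i_j=i$, or an arbitrary message if there is none.

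**Proof Sketch.** Group $l$ estimates one Hadamard coefficient of the vector of query answers on $PR$. Step 4 makes the errors Gaussian, so they remain independent after the transform is inverted. Steps 5 and 6 then perform rejection sampling. ∎

**Remarks.** Privacy holds for all datasets and all public coins, and the population model is used only for accuracy. Randomizers that process a whole dataset are also covered: regard the datasets as the points of $\mathcal X$, with metric $d_{\mathsf{EM}}$.

**Concrete Example.** On $\{0,1\}^D$, any $\epsilon$-LDP protocol with $n\ge D$ users can be simulated with a privacy loss of $\epsilon/D$ per attribute. It takes $\tilde O(nD)$ users, and on average $1\%$ of each record's attributes are altered.

## 5 Optimality of the Simulation

**Theorem 5.1.** *Let $D\ge1$ and $1\le T\le2^D$ be integers, let $\epsilon,\alpha\in(0,1]$, and let $0<r\le1/100$. There are a metric space with $k=T2^D$ points and a Lipschitz linear query on it with the following properties.*

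*(a) A private-coin $\epsilon$-LDP protocol with $n=\Theta(T^2D/\epsilon^2)$ users has error at most $r$ with probability $0.9$. Every local $(\alpha,\delta)$-$d_{\mathsf{EM}}$-DP protocol with $N$ users, $\delta\le1/(100N)$, and error at most $4r$ with probability $0.8$ has*
$$N=\Omega\Big(\frac{n\epsilon^2\ln k}{\alpha^2r^2}\Big).$$

*(b) There is a public-coin $\epsilon$-LDP protocol with $n=\Theta(T^2/\epsilon^2)$ users such that simulating its coins and messages under local $(\alpha,0)$-$d_{\mathsf{EM}}$-DP, through an $r$-rounding and with error $0.1$, requires*
$$N=\Omega\Big(\frac{n\epsilon^2\ln^2k}{\alpha^2r^2\ln(2D)}\Big).$$

*Both lower bounds allow sequential interaction.*

**Remarks.** Part (a) shows that Theorem 4.2 is tight in $n$, $k$, $\epsilon$, $\alpha$ and $r$ simultaneously, up to its polylogarithmic factor. Part (b) shows that the private-coin hypothesis cannot be removed. The proof, in Appendix C, is a standard bit-flipping argument.

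## 6 Applications to Linear Queries

Full proofs for this section are in Appendix D.

### 6.1 Local Model

**Theorem 6.1.** *Let $q_f$ be a Lipschitz linear query on a possibly infinite domain, and let $\epsilon,\eta\in(0,1]$. Suppose that, for every $P$, a private-coin $\epsilon$-LDP protocol estimates $q_f(P)$ to error $\eta$ with probability $0.9$ from $n$ i.i.d. items. Then a local $(\epsilon,0)$-$d_{\mathsf{EM}}$-DP protocol with*
$$\tilde O\Big(\frac{n(1+n\epsilon^2)}{\eta^2}\Big)$$
*users estimates $q_f(P)$ to error $4\eta$ with probability $0.8$.*

**Remarks.** Any user-level protocol of this accuracy meets the hypothesis, by giving each user one item. Theorem 5.1(a) with $T=1$ gives a matching lower bound.

**Proof Sketch.** The transcript carries $O(n\epsilon^2)$ bits of information. Hence $f(\mathcal X)$ has a net of size $\exp(O(1+n\epsilon^2))$, and we apply Theorem 4.2 to this net. ∎

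The quadratic loss also occurs for the simplest linear embedding query of [14].

**Proposition 6.2.** *Let $\mathcal X$ be the Euclidean sphere of radius $\frac12$ in $\mathbb R^d$, with $d$ large. Every local $(\alpha,0)$-$d_{\mathsf{EM}}$-DP protocol that estimates the mean to $\ell_2$ error $\frac14$ with probability $0.8$ needs $\Omega(d^2/\alpha^2)$ users.*

**Remarks.** For $\epsilon,\alpha\le1$, this task takes $O(d/\epsilon^2)$ users under user-level DP [8] and $O(d\ln(1/\delta)/\alpha^2)$ under $(\alpha,\delta)$-$d_{\mathsf{EM}}$-DP [14]. So in the local model pure $d_{\mathsf{EM}}$-DP is not competitive, and Theorem 6.1 shows that this example is essentially the worst one.

**Open Questions.** We do not know whether Theorem 6.1 holds when the given protocol is interactive or uses public coins. By Theorem 5.1(b), the general simulation does not extend to that case.

### 6.2 Central Model

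We consider the query $f(x)=(1-d_{\mathcal X}(x,v))_{v\in\mathcal X}$ in the $\ell_\infty$ norm. Answering it amounts to releasing the population's average distance to every location.

**Theorem 6.3.** *For infinitely many $k$ there is a $k$-point metric space for which the following holds for each fixed $\eta\in(0,\frac12)$ and $\epsilon\in(0,1]$.*

*(a) Central $(\epsilon,\delta)$-user-level DP achieves error $\eta$ with probability $0.9$ using $O_{\eta,\epsilon}(\log^*k\cdot\operatorname{polylog}(\log^*k/\delta))$ users.*

*(b) Every central $(\alpha,\delta)$-$d_{\mathsf{EM}}$-DP mechanism with $N$ users, $\delta\le1/(10N)$, and error at most $\eta$ with probability $0.8$ has $N=\Omega(\log k/\alpha)$.*

**Remarks.** Suppose each mechanism takes $\delta$ inverse polynomial in its own number of users, and $\alpha$ is constant. Then $n$ users in (a) become a tower of twos of height $\tilde\Omega(n)$ in (b). If both use the same $\delta=1/\log^2k$, the gap is still $\exp(n^{\Omega(1)})$.

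**Proof Sketch.** The space is a cubic graph of large girth. Its balls are trees, so a bounded number of private quantile computations locates and describes every heavy ball. However, every subset of a ball has a large boundary. No accurate answer can therefore change slowly as the population moves along an edge. ∎

## 7 Related Work

**Metric DP.** The closest earlier conversions from standard DP are those of Haney et al. [13] for Blowfish policies and of Kamalaruban et al. [16] for linear queries. Xiang et al. [23] design metric-private local mechanisms for linear and range counts. Ghazi et al. [12] study per-attribute privacy, which is the Hamming case. Boedihardjo et al. [4] relate the accuracy of releasing a single point to packing numbers. We know of no earlier optimal simulation of arbitrary local protocols.

**Local DP.** Optimal protocols for means and linear queries appear in [8, 10]. The use of rejection sampling to reduce a randomizer to one-bit queries is due to Bassily and Smith [2]. Turning bits into Gaussians is familiar from average-case reductions [18].

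**Lipschitz Approximation.** The factor $\sqrt\ell$ in Theorem 4.1 parallels the extension theorem of Johnson and Lindenstrauss [15]. Averaging a randomly perturbed maximizer is the idea behind the Steiner point and perturbed optimizers [3]. Isolating first-order terms with a signed mixture of noise operators goes back to Pisier [21] and Méla. Theorem 4.1 combines the last two ideas to obtain a scalar Lipschitz function and a rounding independent of the sampled queries.

**Central Separations.** Cohen et al. [7] show an exponential gap between standard DP and a strengthened guarantee for the interior point problem. Theorem 6.3(a) uses their algorithm. The geometric obstruction in Theorem 6.3(b) is the one Willett [22] used to show that graphs of large girth fail Property A.

## 8 Interpretation of the Results

With a large $\alpha$, metric DP relaxes the protection of distant inputs. At every $\alpha$, it also strengthens the protection of very close inputs. Our results measure the cost of this second feature. For local linear queries the cost is at most quadratic. In the central model, the feature can remove most of the benefit of allowing $\delta>0$.

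The simulation is a statement about sample complexity. Evaluating its queries involves a sum over $\mathcal Y$, which may be exponentially large. We have not optimized the polylogarithmic factor, and the gain over rounding appears only when $\log k$ exceeds it. Finally, the simulation is useful only for tasks that tolerate a small movement of the data.

## 9 Conclusion

Every non-interactive, private-coin $\epsilon$-LDP protocol with $\epsilon\le1$ has a pure $d_{\mathsf{EM}}$-DP counterpart. The optimal overhead is logarithmic in the size of the domain, and for Lipschitz linear queries the optimal domain-free relation is quadratic. In the central model with $\delta>0$, no polynomial relation exists.

## A Omitted Technical Details

**Fact A.1** (see [9]). *Distributions that are $(\gamma,\delta)$-close have total variation distance at most $\gamma+\delta$. If $\gamma\le1$ and $\delta=0$, their KL divergence is at most $2\gamma^2$. If $\gamma\le1$, then for every $\delta'\in(0,1)$ an adaptive sequence of $N$ steps, each $(\gamma,\delta)$-close, is*
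$$\big(\gamma\sqrt{2N\ln(1/\delta')}+2N\gamma^2,\ N\delta+\delta'\big)\text{-close}.$$

**Lemma A.2.** *For each integer $J\ge1$ there is a signed measure $\sigma$ on $[0,\frac14]$, of total variation $B\in[4,8J^2]$, whose moments $\sigma_j=\int\tau^j\,d\sigma$ satisfy*
$$\sigma_1=1,\qquad \sigma_0=\sigma_2=\dots=\sigma_J=0,\qquad|\sigma_j|\le B4^{-j}\ \text{ for all } j.$$

*Proof.* By Markov's inequality for polynomials, $|p'(0)|\le8J^2\max_{[0,1/4]}|p|$ when $\deg p\le J$. By the Hahn–Banach and Riesz theorems, the functional $p\mapsto p'(0)$ is represented by a signed measure of total variation $B\le8J^2$. The bound on $|\sigma_j|$ follows from the support, and the case $j=1$ gives $B\ge4$. ∎

**Lemma A.3.** *There is a randomized map which, given $J$ i.i.d. signs of unknown mean $\theta$, outputs a sample within total variation distance $O(2^{-J})$ of $\mathcal N(\theta/(4J),1)$.*

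*Proof.* Let $\gamma=1/(4J)$ and let $\varphi$ be the standard normal density. The Hermite polynomials satisfy
$$\sum_j\frac{u^j\mathrm{He}_j(z)}{j!}=e^{uz-u^2/2},\qquad\sum_j\frac{\gamma^j|\mathrm{He}_j(z)|}{j!}\le e^{\gamma|z|+\gamma^2/2}.$$
Given signs $b_1,\dots,b_J$, put
$$w_b(z)=\sum_{j=0}^Jb_1\cdots b_j\,\frac{\gamma^j\mathrm{He}_j(z)}{j!}.$$
Then $\int w_b\varphi=1$. Also $|w_b(z)-1|\le e^{\gamma|z|+\gamma^2/2}-1$, which is at most $1$ for $|z|\le J$. So the negative part of $w_b\varphi$ has integral at most
$$\int_{|z|>J}e^{\gamma|z|+\gamma^2/2}\varphi(z)\,dz=O(2^{-J}).$$

Output a sample from the density proportional to $(w_b)_+\varphi$. This density is within $O(2^{-J})$ of $w_b\varphi$ in $L_1$. Finally, $\mathbb Ew_b$ is the degree-$J$ truncation of the Hermite series of the likelihood ratio $e^{\gamma\theta z-\gamma^2\theta^2/2}$. The remainder has $L_2(\varphi)$ norm at most $\sum_{j>J}\gamma^j\le2^{-J}$. ∎

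**Fact A.4** ([7], with the reductions of [5]). *Fix $\xi,\beta,\epsilon\in(0,1]$. There is an $(\epsilon,\delta)$-DP algorithm that takes $O_{\xi,\beta,\epsilon}(\log^*k\cdot\operatorname{polylog}(\log^*k/\delta))$ i.i.d. samples from a distribution on an ordered set of size $k$. With probability $1-\beta$ it outputs a distribution whose CDF is uniformly within $\xi$ of the true one.*

## B Omitted Proofs from Section 4

### B.1 Proof of Theorem 4.1

Set $\Lambda=2\sqrt{m\ell}/r$. For $h:\mathcal Y\to\mathbb R$ define
$$F_h(x)=\ln\sum_{y\in\mathcal Y}e^{h(y)-\Lambda c(x,y)},\qquad\pi_h(x,y)=e^{h(y)-\Lambda c(x,y)-F_h(x)}.$$
Each $F_h$ is $\Lambda$-Lipschitz, and $|F_h-F_{h'}|\le\|h-h'\|_\infty$.

Take $\sigma$ and $B$ from Lemma A.2. Define a random variable $t\in[-\frac14,\frac14]$ by drawing $\tau$ from $|\sigma|/B$ and multiplying it by the sign of $\sigma$ at $\tau$. Then
$$B\,\mathbb Et^j=\sigma_j\quad\text{for odd } j.\tag{2}$$
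Let $t_1,\dots,t_m$ be independent copies of $t$, independent of the $\phi_j$.

**The rounding.** Put $h=\sum_{j=2}^mt_j\phi_j$ and define $R=\mathbb E\,\pi_h$. Fix $x$, and let $y_*$ minimize $c(x,\cdot)$. The entropy of $\pi_h(x,\cdot)$ is at most $\ln|\mathcal Y|$, so
$$h(y_*)-\Lambda c(x,y_*)\le F_h(x)\le\sum_y\pi_h(x,y)\big(h(y)-\Lambda c(x,y)\big)+\ln|\mathcal Y|.$$
Each $h(y)$ is a sum of independent symmetric variables bounded by $\frac14$. Hence $\mathbb Eh(y_*)=0$ and $\mathbb E\max_yh(y)\le\frac14\sqrt{2m\ell}$. Taking expectations and using $\ell\le m$,
$$\mathbb E_{y\sim R(x)}\,c(x,y)-c(x,y_*)\le\frac{\frac14\sqrt{2m\ell}+\ell}{\Lambda}\le r.$$
So $R$ is an $r$-rounding.

**Extracting the linear terms.** Define
$$\Phi(\phi_1,\dots,\phi_m)=\frac B2\,\mathbb E_{t_1,\dots,t_m}\Big[F_{\sum_jt_j\phi_j}-F_{-\sum_jt_j\phi_j}\Big].$$
As a function of $x$, this is $B\Lambda$-Lipschitz and bounded by $Bm/4$. Now fix $x$ and let the $\phi_j$ be i.i.d. from $\nu$. By symmetry, $\mathbb E\Phi=0$. Since $h$ and $-h$ have the same law,
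$$\mathbb E[\Phi\mid\phi_1]=\frac B2\,\mathbb E_{h,t}\big[F_{h+t\phi_1}-F_{h-t\phi_1}\big]=\frac B2\,\mathbb E_{h,t}\big[\kappa(t)-\kappa(-t)\big],$$
where
$$\kappa(z)=\ln\sum_y\pi_h(x,y)e^{z\phi_1(y)}.$$

For complex $|z|\le\frac12$, the sum inside the logarithm is within $e^{1/2}-1<0.65$ of $1$. So $\kappa$ is analytic on this disc and $|\kappa|\le2$ there. By Cauchy's estimate, its Taylor coefficients satisfy $|\kappa_j|\le2^{j+1}$. Moreover $\mathbb E_h\kappa_1=R\phi_1(x)$. By (2), $\mathbb E[\Phi\mid\phi_1]=\sum_{j\text{ odd}}\sigma_j\,\mathbb E_h\kappa_j$. Therefore
$$\big|\mathbb E[\Phi\mid\phi_1]-R\phi_1(x)\big|\le\sum_{j>J}2^{j+1}B4^{-j}=2B\,2^{-J}.\tag{3}$$
The same bound holds for each $\phi_j$.

**Removing the interactions.** Let $U_\tau$ be the noise operator. It keeps each $\phi_j$ independently with probability $\tau$, resamples the others from $\nu$, and averages. Define
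$$\Psi=\int U_\tau\Phi\;d\sigma(\tau).$$
Each $U_\tau\Phi$ is an average of $B\Lambda$-Lipschitz functions of $x$. So $\Psi$ has Lipschitz constant at most $B^2\Lambda\le L$, which proves the first claim.

For the second claim, fix $x$ and write the Efron–Stein decomposition $\Phi=\sum_{S\subseteq[m]}\Phi_S$ in $L_2(\nu^m)$ [20, Section 8.3]. Its terms are orthogonal, $U_\tau\Phi_S=\tau^{|S|}\Phi_S$, and $\Phi_{\{j\}}=\mathbb E[\Phi\mid\phi_j]$. Thus $\Psi=\sum_S\sigma_{|S|}\Phi_S$, and
$$\Big\|\Psi-\sum_j\Phi_{\{j\}}\Big\|_2\le B4^{-J}\|\Phi\|_2\le\tfrac14B^2m\,4^{-J}.$$
Combining this with (3) and using $4\le B\le8J^2$,
$$\mathbb E\Big|\Psi(x)-\sum_jR\phi_j(x)\Big|\le2Bm\,2^{-J}+\tfrac14B^2m\,4^{-J}\le64J^4m\,2^{-J}.\qquad∎$$

### B.2 Proof of Theorem 4.2

Since $e^\epsilon-1\le2\epsilon$, the $\phi_j$ take values in $[-1,1]$. They are i.i.d. and symmetric, so Theorem 4.1 applies. Let $R$ be its rounding and put $Q=PR$.

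**Privacy.** Each $\psi_l$ is $1$-Lipschitz and vanishes at $y_0$, so $|\psi_l|\le1$. A user's message has probabilities $(1\pm u)/2$, where $u=\frac\alpha2\langle\tilde K,\psi_l\rangle\in[-\frac12,\frac12]$. On this interval $\ln(1\pm u)$ is $2$-Lipschitz. By (1), the log-likelihood ratio between $K$ and $K'$ is at most $\alpha\,d_{\mathsf{EM}}(\tilde K,\tilde K')$.

**Number of users.** We have $m\le8J(n+\ell)$ and $M=O(1+J^{12}\ell\epsilon^2/(\alpha r)^2)$. Hence $N=mJM=O(J^{14}N_0)$.

**Accuracy.** We alter the experiment three times and add up the changes in total variation.

First, condition on the public coins. The users' signs are then independent, and those in group $l$ have mean $\theta_l=\frac\alpha2\langle P,\psi_l\rangle$. Replace each output of Lemma A.3 by an exact sample from $\mathcal N(\theta_l/(4J),1)$. This costs $O(N2^{-J})$. The $\hat b_l$ are now independent, with
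$$\hat b_l\sim\mathcal N\big(\langle P,\Psi_l\rangle,\,v\big),\qquad v=\frac m{(6\epsilon J)^2}.$$

Second, let $a_j=\langle Q,\phi_j\rangle=\langle P,R\phi_j\rangle$. For each $l$, the tuple $(H_{lj}\phi_j)_j$ has law $\nu^m$. Theorem 4.1 therefore gives
$$\mathbb E\,\big|\langle P,\Psi_l\rangle-(Ha)_l\big|\le64J^4m\,2^{-J}.$$
Shifting a Gaussian of variance $v$ by $u$ changes it by at most $|u|/\sqrt v\le6J|u|$ in total variation. So replacing every mean by $(Ha)_l$ costs $O(J^5m^22^{-J})$. Since $H^{\mathsf T}H=mI$, we now have
$$\hat a_j=a_j+\frac{g_j}{6\epsilon J},$$
where the $g_j$ are i.i.d. standard Gaussians, independent of the public coins.

Third, before clipping, the acceptance probability of proposal $j$ is $p_j+s_jg_j/(12J)$, where
$$p_j=\frac{1+2\epsilon s_ja_j}{4}=\frac{\Pr_{y\sim Q}[\mathcal A_{i_j}(y)=z_j]}{4\Pr[\mathcal A_{i_j}(y_0)=z_j]}\in\Big[\frac1{4e},\frac e4\Big]\subset\Big[\frac1{12},\frac{11}{12}\Big].$$
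Clipping occurs only if $|g_j|>J$. Given the public coins, the acceptances are therefore independent with probabilities $p_j\pm O(2^{-J})$. Making these probabilities exactly $p_j$ costs $O(m2^{-J})$.

In the resulting experiment the $m$ trials are i.i.d. Each is accepted with value $(i,z)$ with probability $\frac1{4n}\Pr_{y\sim Q}[\mathcal A_i(y)=z]$. In an infinite sequence of such trials, the first accepted messages for $i=1,\dots,n$ are independent and have exactly the required laws. They all occur among the first $m$ trials except with probability $ne^{-m/(4n)}\le ne^{-J}$.

The total error is $O((N+J^5m^2)2^{-J})$, which is at most $\beta$ when $C$ is large enough. ∎

## C Omitted Proofs from Section 5

### C.1 Proof of Theorem 5.1

Put $\rho=100r$ and $\mathcal X=[T]\times\{\pm1\}^D$, so that $\ln k=\Theta(D)$. Points with different first coordinates are at distance $1$. The distance between $(t,u)$ and $(t,u')$ is $\rho/D$ times the Hamming distance between $u$ and $u'$. The map $f(t,u)=e_t\otimes u$ is $1$-Lipschitz for the norm $\|a\|=\frac\rho{2D}\sum_{t,i}|a_{ti}|$.

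For $\theta\in\{\pm1\}^{T\times D}$, let every user hold $K_\theta=\{(t,\theta_t):t\in[T]\}$. The true answer is then $\theta/T$. Flipping one bit of $\theta$ moves $\tilde K_\theta$ by $\rho/(TD)$. Let $0<\delta'\le0.01$, and suppose that
$$N\le\frac{c\,T^2D^2}{\alpha^2\rho^2\ln(1/\delta')}\tag{4}$$
for a small absolute constant $c$. By Fact A.1, the transcripts before and after the flip are $(0.1,N\delta+\delta')$-close. In what follows, $\theta$ is uniformly random.

**Part (a).** A user with item $(t,u)$ draws a uniform $i\in[D]$ and a uniform $s\in\{\pm1\}^T$. She sends them with a sign $b$ of mean $\frac\epsilon4s_tu_i$. This is $\epsilon$-LDP. The qu	antity $\frac{4D}\epsilon\mathbf 1[i=i']s_{t'}b$ is an unbiased estimate of entry $(t',i')$, with second moment $16D/\epsilon^2$. The average over $n$ users has expected error at most $2\rho T\sqrt{D/n}/\epsilon$. By Markov's inequality, $n=\Theta(T^2D/\epsilon^2)$ suffices.

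Now consider a $d_{\mathsf{EM}}$-DP protocol, and guess $\theta$ from the signs of its answer. Each wrong sign contributes at least $\rho/(2TD)$ to the error. An error of at most $4r$ therefore allows at most a fraction $0.08$ of wrong signs. So a uniformly chosen bit is guessed wrongly with probability at most $0.28$. If (4) held with $\delta'=0.01$, flipping that bit would give
$$\Pr[\text{right}]\le e^{0.1}\Pr[\text{wrong}]+0.02,$$
a contradiction. Hence $N=\Omega(T^2D^2/(\alpha r)^2)$.

**Part (b).** Use the same randomizer, but let $i$ be a public coin shared by all users. Averaging $\frac4\epsilon s_{t'}b$ estimates column $i$ with expected $\ell_1$ error at most $4T/(\epsilon\sqrt n)$. This is at most $0.01$ for a suitable $n=\Theta(T^2/\epsilon^2)$.

By (1), an $r$-rounding changes a uniformly random column by at most $2r/\rho=0.02$ in expected $\ell_1$ norm. A simulation with error $0.1$ thus yields an index $I$ and guesses for column $I$ of $\theta$, of which an expected fraction at most $0.13$ are wrong.

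If (4) held with $\delta'=0.01/D$, then for all $t$ and $i$,
$$\Pr[I=i,\ \text{guess } t\text{ is right}]\le e^{0.1}\Pr[I=i,\ \text{guess } t\text{ is wrong}]+0.01/D.$$
Summing over $i$ and averaging over $t$ gives $0.87\le0.13e^{0.1}+0.01$, which is false. Hence $N=\Omega(T^2D^2/(\alpha^2r^2\ln(2D)))$. ∎

## D Omitted Proofs from Section 6

### D.1 Proof of Theorem 6.1

Let $\mathcal Y$ be a finite set with $\|f(y)-f(y')\|>2\eta$ for distinct $y,y'\in\mathcal Y$. Give all users the same uniformly random $y\in\mathcal Y$. The protocol identifies $y$ with probability at least $0.9$. By Fact A.1, the transcript has mutual information at most $2n\epsilon^2$ with $y$. Fano's inequality gives
$$0.9\ln|\mathcal Y|\le2n\epsilon^2+\ln2.$$
So a maximal such set exists, and it has $\ell\le3n\epsilon^2+2$.

The cost $c(x,y)=\|f(x)-f(y)\|$ is $1$-Lipschitz in $x$, and $\min_yc(x,y)\le2\eta$ by maximality. Apply Theorem 4.2 with $r=\eta$, $\alpha=\epsilon$ and $\beta=0.1$. Then $N_0=O(n(1+n\epsilon^2)/\eta^2)$ and $\|q_f(PR)-q_f(P)\|\le3\eta$. On the simulated transcript, the original estimator is within $\eta$ of $q_f(PR)$ with probability at least $0.8$. ∎

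### D.2 Proof of Proposition 6.2

Give all users the same uniformly random point $x$, and condition on the public coins. For each possible message $z$ of a user, the function $x\mapsto\ln p(z\mid x)$ is $\alpha$-Lipschitz.

The logarithmic Sobolev inequality on the sphere [17, Chapter 5] gives $\operatorname{Ent}(e^h)\le O(\alpha^2/d)\,\mathbb Ee^h$ for every $\alpha$-Lipschitz $h$. Hence the user's message $Z$ satisfies
$$I(x;Z)=\sum_z\operatorname{Ent}\big(p(z\mid\cdot)\big)=O(\alpha^2/d).$$
The messages are independent given $x$, so the transcript has information $O(N\alpha^2/d)$.

A ball of radius $\frac14$ covers an $e^{-\Omega(d)}$ fraction of the sphere. By Fano's inequality, accuracy requires information $\Omega(d)$. ∎

### D.3 Proof of Theorem 6.3

For each integer $\Delta\ge10$ there is a connected cubic graph $G$ of girth greater than $8\Delta$ on $k=2^{O(\Delta)}$ vertices [11]. Label its vertices $1,\dots,k$ and put $d_{\mathcal X}=\min\{1,d_G/\Delta\}$. Balls below refer to $d_G$. Every ball of radius $2\Delta$ is an isometrically embedded tree.

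#### D.3.1 Lower Bound

Let all users hold the vertex $x$, and let $\mu_x$ be the law of the index $y$ of a largest coordinate of the answer. If the error is below $\frac12$, then coordinate $x$ of the answer exceeds $\frac12$, and hence so does coordinate $y$. This forces $d_G(x,y)<\Delta$.

Changing the users one at a time shows that, for adjacent $x$ and $x'$,
$$\mathrm{TV}(\mu_x,\mu_{x'})\le\tau:=N(\alpha/\Delta+\delta).$$
Define $h_y(x)=\mu_x(y)\min\{1,(2-d_G(x,y)/\Delta)_+\}$. Then $\sum_yh_y(x)\ge0.8$, and on each edge
$$\sum_y|h_y(x)-h_y(x')|\le2\tau+1/\Delta.$$

Each $h_y$ is supported in a tree. A vertex set $S$ that induces a forest in a cubic graph has at least $3|S|-2|S|=|S|$ boundary edges. Integrating over the level sets of $h_y$ gives
$$\sum_xh_y(x)\le\sum_{\{x,x'\}\in E(G)}|h_y(x)-h_y(x')|.$$
Summing over $y$ yields $0.8k\le\frac{3k}2(2\tau+1/\Delta)$, so $\tau\ge\frac15$. Since $N\delta\le\frac1{10}$, we get $N\ge\Delta/(10\alpha)$.

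#### D.3.2 Upper Bound

Take one random item from each user, which gives i.i.d. samples from $P$. We make $O_\eta(1)$ calls to Fact A.4, each with accuracy $\xi=\eta^6/13000$ on a domain of size at most $k+1$. Each call uses fresh users, and each user affects one of its inputs. The mechanism is therefore $(\epsilon,\delta)$-user-level DP. We choose the failure probabilities to sum to at most $0.1$, and assume that all calls succeed.

**Finding centers.** From six samples we form an oriented path $\Gamma$. If the samples are pairwise within $2\Delta$, then $\Gamma$ runs from the tree median $u$ of the first three to the tree median $u'$ of the last three. Otherwise $\Gamma$ is empty. Let $Z$ be the largest label on $\Gamma$, and let $V_\theta$ be the first vertex of $\Gamma$ with label at least $\theta$. Each is $0$ if undefined.

1. Estimate the CDF of $Z$. For each integer $1\le j\le1/\xi$, let $\theta_j$ be the first point at which the estimate reaches $j\xi$. Every interval of true mass at least $4\xi$ contains some $\theta_j$.
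2. For each $j$, estimate the CDF of $V_{\theta_j}$. Call a vertex a *center* if its estimated mass is at least $4\xi$. There are at most $\xi^{-2}$ centers, and they include every vertex of true mass at least $6\xi$.

**Claim.** *Every ball of radius $\Delta$ with $P$-mass at least $\eta$ contains a center.*

*Proof.* Condition $P$ on the ball, which is a tree. Start at a centroid and walk into each of the two heaviest branches, always moving to the heaviest child. This gives a path $W$ such that every component of its complement has mass at most $\frac13$.

A median of three samples lies off $W$ only if two of them lie in the same component. If the components have masses $p_i$, this has probability $\sum_i(3p_i^2-2p_i^3)\le\frac79$. Let $E$ be the event that all six samples lie in the ball and $u,u'\in W$. Then $\Pr[E]\ge4\eta^6/81$.

Condition on $E$. Now $u$ and $u'$ are i.i.d. with some law $\lambda$ on $W$. The interval between the lower and upper quartiles of $Z$ has unconditional mass at least $\Pr[E]/2\ge4\xi$. So it contains some $\theta=\theta_j$. The events $Z\le\theta$ and $Z\ge\theta$ then each have conditional probability at least $\frac14$.

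Delete from $W$ the vertices with labels above $\theta$. The remaining segments $S$ satisfy $\sum_S\lambda(S)^2\ge\frac14$, so one of them has $\lambda(S)\ge\frac14$. Consider the event that $u\in S$ and $Z\ge\theta$.

- If $\lambda(S)\le\frac78$, its probability is at least $\lambda(S)(1-\lambda(S))\ge\frac1{32}$.
- Otherwise its probability is at least $\frac14-\frac18$.

On this event, $V_\theta$ is one of at most three vertices of $W$: the two neighbors of $S$, or the vertex labeled $\theta$. One of them has unconditional mass at least $\Pr[E]/96\ge6\xi$, and so is a center. ∎

**Answering the queries.** If $v$ has no center within distance $\Delta$, answer $0$. By the claim, the error is less than $\eta$.

For each center $o$, root the ball of radius $2\Delta$ at $o$, and write $|x|$ for the depth of $x$. Put $w=\lceil\eta\Delta/6\rceil$. Order the vertices of the ball by $\lfloor|x|/w\rfloor$, breaking ties by a depth-first order, and place all other vertices last. Estimate the CDF of $P$ in this order.

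Let $v$ be within $\Delta$ of $o$. The coordinate $f_v$ vanishes outside the ball. Inside it,
$$d_G(x,v)=|x|+|v|-2|x\wedge v|,$$
where $x\wedge v$ is the lowest common ancestor. Each set $\{x:|x\wedge v|\ge jw\}$ is empty or consists of all descendants of one vertex, so it is an interval in the depth-first order. Fixing $\lfloor|x|/w\rfloor$ and $\lfloor|x\wedge v|/w\rfloor$ therefore defines a union of at most two intervals in our order. On such a set, $f_v$ varies by at most $3(w-1)/\Delta\le\eta/2$.

Thus $f_v$ is within $\eta/2$ of a $[0,1]$-valued step function with at most $2(13/\eta)^2+1$ pieces. The mass of each piece is known to within $2\xi$, which adds at most $\eta/2$ to the error. Every coordinate is therefore answered to within $\eta$. ∎
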